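# Failure of Asymptotic Optimality of Quantized Policies in LQG Teams with Singular Control Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Yüksel and Linder proved that quantized policies are asymptotically optimal for a large class of teams, including Witsenhausen's counterexample. We show that this conclusion does not extend to all linear-quadratic-Gaussian (LQG) teams. For every $\varepsilon>0$ we construct a two-stage, nine-agent LQG team, with noiseless sensors and a singular control weight, whose optimal cost is at most $\varepsilon$ although every policy with integrable actions costs at least $1-\varepsilon$. In particular, no quantized policy does appreciably better than the zero policy, which costs $1$. For two-stage teams with penalized first-stage actions and scalar second-stage actions, we determine exactly which second-stage weights admit such a gap. We also show that static LQG teams with rational data have no gap, whatever the weight.

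## I. Introduction

Radner [2] showed that linear policies are optimal in static Gaussian teams with a strictly convex quadratic cost. Witsenhausen [3] showed that this can fail under nonclassical information, and Mitter and Sahai [4] used quantization to show that the loss can be an arbitrarily large factor.

Saldi, Yüksel and Linder [1] found a class of policies that does suffice. They proved that uniformly quantized policies approach the optimal cost in a broad family of teams, which contains Witsenhausen's problem and the Gaussian relay channel. Later accounts are given in [5] and [6, Section 6].

For dynamic teams, their general theorem [1, Theorem 8] has two hypotheses that an LQG team need not satisfy. One is the absolute continuity condition behind Witsenhausen's static reduction [7]. The other, [1, Assumption 2(e)], asks that in any policy of finite cost, any one agent can be given some constant action without making the cost infinite. An LQG team has linear observations, a convex cost and noise with all moments, so one might expect both hypotheses to be unnecessary for it. We show that they cannot both be removed.

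The cost in our example has the same form as Witsenhausen's: first-stage control energy plus a squared terminal error. The terminal correction, however, is shared by three agents. They can achieve a small error, but only with actions that have no mean. In the calculus of variations, such a gap between regular and arbitrary competitors is called a Lavrentiev phenomenon [8].

The closest earlier result is due to Simons [9], who showed that the marginals determine $E[X+Y]$ but not $E[X+Y+Z]$. Puccetti, Rigo, Wang and Wang [10, Example 2.6] gave two explicit couplings of three fixed marginals with different constant sums. Our Lemma 1 is a continuous analogue of their doubling construction. Whitmeyer [11] treats marginals of higher order.

In these works the joint law is chosen freely. In an LQG team it must be produced from Gaussian variables by the agents, who may choose a different law if that helps them. Our main task is therefore a lower bound that holds against every way of signaling. To our knowledge, no LQG team with finitely many agents was previously known to have such a gap.

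**Contributions of the paper.**

(i) We construct two-stage LQG teams, with noiseless sensors and singular weight, whose optimal cost is at most $\varepsilon$ while all integrable policies cost at least $1-\varepsilon$ (Theorem 4). There are always nine agents, but the dimensions and one weight depend on $\varepsilon$. The good policies have finite moments of every order below one, so the integrability threshold is sharp.

(ii) For two-stage teams with penalized first-stage actions and scalar second-stage actions, we show that a second-stage weight $R$ excludes a gap if and only if $\ker R$ has a basis with pairwise disjoint supports (Theorem 7).

(iii) We show that Radner's theorem holds over all Borel policies for singular weights, provided the data are rational (Theorem 6). For such data, a gap therefore requires a dynamic team.

Section II describes the model. Section III contains the example, Section IV the positive results, and Section V the characterization. Section VI concludes.

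## II. LQG Teams and Quantized Policies

Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$. In an *LQG team*, Agents $1,\dots,N$ act in order, with observations and actions
$$y^i=A_i\omega+\sum_{j<i}B_{ij}u^j,\qquad u^i=\gamma^i(y^i)\in\mathbb R .$$
The observations may be vectors. An agent with a vector action is equivalent to several scalar agents with the same observation.

A *policy* $\underline\gamma=(\gamma^1,\dots,\gamma^N)$ is any tuple of Borel functions, as in [1]. Its cost and the optimal cost are
$$J(\underline\gamma)=E|C\omega+D\mathbf u|^2,\qquad J^*=\inf_{\underline\gamma}J(\underline\gamma).$$
The *control weight* is $D^{\mathsf T}D$. The team is *static* if all $B_{ij}$ vanish. Agent $j$ is *terminal* if $B_{ij}=0$ for all $i$, and *free* if the $j$th column of $D$ is zero.

Let $q_n(x)=\lfloor nx\rfloor/n$ for $|x|\le n$, and $q_n(x)=0$ otherwise. We apply $q_n$ to vectors coordinatewise. Let $\mathbf\Gamma_n$ be the set of policies of the form $\gamma^i=q_n\circ\pi^i\circ q_n$, which quantize both observations and actions uniformly.

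**Definition 1.** Quantized policies are *asymptotically optimal* if $\inf_{\mathbf\Gamma_n}J\to J^*$ as $n\to\infty$.

Our lower bounds apply to a much larger class. Call a policy *integrable* if $E|u^i|<\infty$ for all $i$, and let $J^*_{\rm int}$ be the infimum of $J$ over such policies. Any policy obtained from a finite model takes finitely many values, however that model is built. Its cost is therefore at least $J^*_{\rm int}$.

### A. Auxiliary Results

We use three standard theorems. The first combines the theorems of Lusin and Tietze.

**Theorem 1** ([14]). Let $\mu$ be a Borel probability measure on $\mathbb R^m$, let $f:\mathbb R^m\to[-M,M]$ be Borel, and let $\varepsilon>0$. There is a continuous $\tilde f:\mathbb R^m\to[-M,M]$ with $\mu(f\ne\tilde f)<\varepsilon$.

**Theorem 2** (Schauder–Tychonoff [15, Corollary 17.56]). A continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

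The third is a consequence of the flatness of completion, and is needed only in Section IV-B.

**Theorem 3** ([16, Theorems 7.6 and 8.8]). Let $\mathcal A=\mathbb R[x_1^{\pm1},\dots,x_d^{\pm1}]$ and $\hat{\mathcal A}=\mathbb R[[x_1-1,\dots,x_d-1]]$. Consider a finite homogeneous linear system with coefficients in $\mathcal A$. Every solution over $\hat{\mathcal A}$ is a finite $\hat{\mathcal A}$-linear combination of solutions over $\mathcal A$.

## III. An LQG Team in Which Quantized Policies Are Not Asymptotically Optimal

### A. The Team and Its Information Structure

Fix an integer $m\ge1$ and a weight $k>0$. The team $\mathsf T(m,k)$ has independent standard Gaussian primitives
$$w\in\mathbb R,\qquad \xi^{ja}\in\mathbb R^m\quad(j=1,2,3;\ a=1,2).$$
We call $w$ the target.

There are six first-stage agents. Agent $(j,a)$ observes $(w,\xi^{ja})$ and chooses
$$u^{ja}=\gamma^{ja}(w,\xi^{ja})=(u^{ja}_i)_{i\in\{1,2,3\}\setminus\{j\}}\in\mathbb R^m\times\mathbb R^m .$$
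There are three second-stage agents. Agent $i$ observes
$$z^i=s^i+\Phi^i,\qquad\text{where}\quad s^i=\xi^{i1}+\xi^{i2},\quad \Phi^i=\sum_{j\ne i}\sum_{a=1}^2u^{ja}_i,$$
and chooses $v^i=f_i(z^i)\in\mathbb R$. The cost function is
$$c=k\sum_{j,a}|u^{ja}|^2+(v^1+v^2+v^3-w)^2. \tag{1}$$

The zero policy costs $1$. Under every policy, the signal $\Phi^i$ is independent of the Gaussian vector $s^i$ that masks it.

### B. Policies with Small Cost

Let $\psi$ be the digamma function, and let $\{x\}$ denote the fractional part of $x$. Define
$$\Psi(x)=\frac{\psi(\{x\})}{2\log2}\quad(x\notin\mathbb Z),\qquad \Psi(x)=0\quad(x\in\mathbb Z).$$

**Lemma 1.** For $b\in\{0,1\}$ and $\tau\notin\frac12\mathbb Z$,
$$2\Psi\bigl((1+b)\tau\bigr)-\Psi(\tau)-\Psi(\tau+b/2)=b .$$

*Proof.* The case $b=0$ is immediate. For $b=1$ the left side has period $1/2$, so we may take $0<\tau<1/2$. The claim is then the duplication formula $2\psi(2\tau)=\psi(\tau)+\psi(\tau+\frac12)+2\log2$ [17, 6.3.8]. ∎

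This identity will carry one bit of the target in each coordinate. Let
$$\Delta_m=\inf E\Bigl(w-\alpha_0-\sum_{\ell=1}^m\alpha_\ell b_\ell(w)\Bigr)^2,$$
where the infimum is over real numbers $\alpha_\ell$ and Borel functions $b_\ell:\mathbb R\to\{0,1\}$. The estimate $\sqrt{2/\pi}\,\operatorname{sign}(w)$ gives $\Delta_1\le1-2/\pi$. Rounding $w$ to the nearest of $2^m$ equally spaced points spanning $[-m,m]$ shows that $\Delta_m\to0$.

**Proposition 1.** For all $m$ and $k$, the team $\mathsf T(m,k)$ has $J^*\le\Delta_m$. This remains true if the actions are required to have finite moments of every order in $(0,1)$.

*Proof.* Fix the $\alpha_\ell$, the $b_\ell$ and a number $t>0$. The first stage uses a modular sum rule of the kind found in hat guessing games [13]. In coordinate $\ell$, put $b=b_\ell(w)$ and
$$(\kappa_1,\kappa_2,\kappa_3)=(1,1,1+b),\qquad(o_1,o_2,o_3)=(0,b/2,0).$$
Agent $(j,a)$ chooses
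$$u^{ja}_{i,\ell}=t\left\{\frac{\kappa_i\,\xi^{ja}_\ell}{t\,\kappa_j}+\frac{o_i}{4}\right\}\in[0,t).$$
Let $\tau_\ell=\sum_{j=1}^3s^j_\ell/(t\kappa_j)$. Adding the four terms of $\Phi^i$ to $s^i$ gives
$$z^i_\ell/t\equiv\kappa_i\tau_\ell+o_i\pmod 1 .$$
Given $w$, the variable $\tau_\ell$ has a density. Hence $\tau_\ell\notin\frac12\mathbb Z$ almost surely.

Put $F(z)=\sum_{\ell=1}^m\alpha_\ell\Psi(z_\ell/t)$, and let the second stage use
$$f_1=\alpha_0-F,\qquad f_2=-F,\qquad f_3=2F.$$
By Lemma 1, almost surely
$$v^1+v^2+v^3=\alpha_0+\sum_{\ell=1}^m\alpha_\ell b_\ell(w).$$
The first term of (1) is at most $12mkt^2$. Letting $t\to0$ proves the bound.

Finally, $\psi(x)=\psi(1+x)-1/x$ shows that $|\Psi(x)|=O(1/\{x\})$. The variable $\{z^i_\ell/t\}$ has a bounded density, because $s^i$ is Gaussian and independent of $\Phi^i$. Thus $v^i$ has finite moments of every order in $(0,1)$. ∎

### C. A Lower Bound for Integrable Policies

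For a general first-stage policy, the law of $z^i$ depends on $w$. The dependence is weak when the signals are small, but $f_i$ can amplify it by an arbitrary factor. An estimate of its size is therefore not enough. We will instead remove it exactly, by a small change in the law of $\xi=(\xi^{ja})$.

Fix $r,\delta,p>0$, and let $g$ be the density of $\mathcal N(0,2I_m)$. Define
$$Z=\int_{|s|\le r}g(s)\,ds,\qquad \rho=\frac{g\,1_{\{|s|\le r\}}}{Z},\qquad \theta=2^{1+m/2}e^{(r+\delta)^2/4}\,p .$$
Throughout this subsection we assume $\theta<1$, and we put
$$\Lambda=\left(\frac{e^{\delta^2/2}}{Z^2(1-\theta)}\right)^3 .$$
Let $\mathcal M$ be the set of probability measures on the closed ball $\{|x|\le\delta\}\subset\mathbb R^m$. Under weak convergence it is a compact, metrizable, convex set.

The next lemma explains why each mask $s^j$ is split between two agents. After discarding a small set of values of each summand, we can still prescribe the law of the sum exactly.

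**Lemma 2.** Let $\mu$ be the standard Gaussian law of $(x,x')\in\mathbb R^m\times\mathbb R^m$. Let $G,G'\subset\mathbb R^m$ be Borel sets, each of standard Gaussian measure at least $1-p$. There are probability measures $Q[\nu]\ll\mu$, indexed by $\nu\in\mathcal M$, such that:

(a) $Q[\nu](G\times G')=1$, and $x+x'$ has density $\rho*\nu$ under $Q[\nu]$;

(b) $\int(dQ[\nu]/d\mu)^2\,d\mu\le\Lambda^{1/3}$;

(c) if $\nu_n\to\nu$ weakly, then $Q[\nu_n]\to Q[\nu]$ in total variation.

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Under $\mu$, given $x+x'=s$, each summand has density
$$\frac{\varphi(x)\varphi(s-x)}{g(s)}\le2^{m/2}e^{|s|^2/4}\varphi(x).$$
By a union bound, $h(s):=\mu(G\times G'\mid x+x'=s)\ge1-\theta$ for $|s|\le r+\delta$. This ball contains the support of $\rho*\nu$. With $s=x+x'$, define
$$\frac{dQ[\nu]}{d\mu}(x,x')=1_{G\times G'}(x,x')\,\frac{(\rho*\nu)(s)}{h(s)g(s)}$$
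for $|s|\le r+\delta$, and let the density be zero otherwise. Conditioning on $s$ gives (a).

Conditioning on $s$ again and using Jensen's inequality, we obtain
$$\int\Bigl(\frac{dQ[\nu]}{d\mu}\Bigr)^2d\mu=\int\frac{(\rho*\nu)^2}{hg}\,ds\le\frac1{Z^2(1-\theta)}\iint\frac{g(s-y)^2}{g(s)}\,ds\,\nu(dy).$$
The inner integral equals $e^{|y|^2/2}\le e^{\delta^2/2}$, which proves (b).

For (c), the $L^1(\mu)$ distance between the densities of $Q[\nu_n]$ and $Q[\nu]$ equals $\|\rho*\nu_n-\rho*\nu\|_1$. By Fubini's theorem, for almost every $s$ the sphere $\{y:|s-y|=r\}$ is $\nu$-null. For such $s$, weak convergence gives $(\rho*\nu_n)(s)\to(\rho*\nu)(s)$. Scheffé's lemma now gives convergence in $L^1$. ∎

We next compare the target values $w$ and $-w$. The idea is to add to each mask, under one target, an independent copy of the signal sent under the other. Changing the masks also changes the signals, so a fixed point is needed. Let $\mathbb P$ denote the Gaussian law of $\xi$.

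**Lemma 3.** Fix a first-stage policy and a number $w$. Suppose that
$$\mathbb P\bigl(|\gamma^{ja}(\sigma w,\xi^{ja})|>\delta/4\bigr)\le p\qquad\text{for all }j,\ a\text{ and }\sigma\in\{+,-\}. \tag{2}$$
Then there are laws $Q^+,Q^-\ll\mathbb P$ with the following properties.

(a) $\int(dQ^\sigma/d\mathbb P)^2\,d\mathbb P\le\Lambda$ for both signs $\sigma$.

(b) For each $i$, the law of $z^i$ when the target is $\sigma w$ and $\xi\sim Q^\sigma$ does not depend on $\sigma$. This law has a bounded density with compact support.

*Proof.* Let $G^\sigma_{ja}=\{x:|\gamma^{ja}(\sigma w,x)|\le\delta/4\}$. Let $Q^\sigma_j[\,\cdot\,]$ be the family that Lemma 2 provides for the sets $G^\sigma_{j1},G^\sigma_{j2}$. For $\boldsymbol\nu=(\nu^\sigma_j)\in\mathcal M^6$, define a law of $\xi$ by
$$Q^\sigma[\boldsymbol\nu]=\bigotimes_{j=1}^3Q^\sigma_j[\nu_j^{-\sigma}].$$

Let $T^\sigma_i(\boldsymbol\nu)$ be the law of $\Phi^i$ when the target is $\sigma w$ and $\xi\sim Q^\sigma[\boldsymbol\nu]$. Each of the four terms of $\Phi^i$ then has norm at most $\delta/4$. Hence $T=(T_i^\sigma)$ maps $\mathcal M^6$ into itself.

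The map $T$ is continuous by Lemma 2(c), because finite products and images under a fixed Borel map preserve convergence in total variation. By Theorem 2, it has a fixed point $\boldsymbol\nu$. Put $Q^\sigma=Q^\sigma[\boldsymbol\nu]$.

Part (a) follows from Lemma 2(b) and the product form. Under $Q^\sigma$, the mask $s^i$ has density $\rho*\nu_i^{-\sigma}$. The signal $\Phi^i$ has law $\nu_i^\sigma$, and it is independent of $s^i$ because it depends only on the factors $j\ne i$. Therefore $z^i$ has density
$$\rho*\nu_i^{-\sigma}*\nu_i^\sigma=\rho*\nu_i^+*\nu_i^- ,$$
which proves (b). ∎

**Proposition 2.** Every policy for $\mathsf T(m,k)$ in which $f_1,f_2,f_3$ are locally Lebesgue integrable satisfies
$$J\ge\frac1\Lambda-\frac{24}{k\delta^2p}. \tag{3}$$

*Proof.* Let $V(w)$ be the expected cost when the target equals $w$, and put $M=k\delta^2p/32$. We claim that
$$V(w)+V(-w)\ge2\min\{w^2/\Lambda,\ M\}\qquad\text{for all }w. \tag{4}$$
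If (2) fails, the first term of (1) alone contributes at least $k(\delta/4)^2p=2M$ to the left side.

Suppose that (2) holds, and take $Q^\pm$ from Lemma 3. By Lemma 3(b), each $f_i(z^i)$ is integrable and has the same mean for both signs. Thus $v^1+v^2+v^3$ has a common mean $\bar v$. By the Cauchy–Schwarz inequality,
$$(\bar v-\sigma w)^2=\left(\int(v^1+v^2+v^3-\sigma w)\frac{dQ^\sigma}{d\mathbb P}\,d\mathbb P\right)^2\le\Lambda\,V(\sigma w).$$
Since $(\bar v-w)^2+(\bar v+w)^2\ge2w^2$, inequality (4) follows.

Now average (4) over $w$. Using $\min\{x,M\}\ge x-x^2/(4M)$, $Ew^4=3$ and $\Lambda\ge1$, we get $J\ge1/\Lambda-3/(4M)$. This is (3). ∎

The two propositions together give our main result.

**Theorem 4.** For every $\varepsilon>0$ there are integers $m$ and $k$ such that the LQG team $\mathsf T(m,k)$ satisfies
$$J^*\le\varepsilon,\qquad J^*_{\rm int}\ge1-\varepsilon .$$
The team $\mathsf T(1,10^{10})$ satisfies $J^*<0.37$ and $J^*_{\rm int}>0.9$. In both cases the lower bound holds for every policy with locally integrable $f_1,f_2,f_3$, and hence for all quantized, all bounded and all continuous policies.

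*Proof.* Under any policy, the density of $z^i$ is the convolution of $g$ with the law of $\Phi^i$, so it is positive and continuous. Hence $E|v^i|<\infty$ implies that $f_i$ is locally integrable, and Proposition 2 applies to all integrable policies.

Choose $m$ with $\Delta_m\le\varepsilon$. Choose $r$ large, $\delta$ small, and then $p$ small, so that $\theta<1$ and $1/\Lambda\ge1-\varepsilon/2$. Finally, take $k\ge48/(\varepsilon\delta^2p)$. Propositions 1 and 2 give the first assertion.

For $m=1$, take $r=4$, $\delta=0.1$ and $p=10^{-5}$. Then $Z=\operatorname{erf}(2)>0.995$, $\theta<0.002$ and $\Lambda<1.06$. With $k=10^{10}$, the right side of (3) exceeds $1/1.06-0.024>0.9$. On the other hand, $J^*\le1-2/\pi<0.37$. ∎

### D. Discontinuity of the Optimal Cost under Regularization

One might try to approximate a singular problem by adding a small control penalty, or by adding a little sensor noise so that a static reduction exists. Both approaches fail here.

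**Corollary 1.** Let $m,k$ be as in the first assertion of Theorem 4, and let $\lambda>0$. Modify $\mathsf T(m,k)$ in one of the following ways:

(a) add $\lambda\sum_i(v^i)^2$ to the cost;

(b) add independent $\mathcal N(0,\lambda I)$ noise to each of the nine observations.

Then the optimal cost over all Borel policies is at least $1-\varepsilon$, however small $\lambda$ is.

*Proof.* In case (a), every policy of finite cost is integrable.

In case (b), take a policy of finite cost. By Fubini's theorem, we can freeze the first-stage noises at values that do not increase the cost. The first stage then becomes a first-stage policy for $\mathsf T(m,k)$.

Let $\eta^i$ be the second-stage noises. For almost every $(w,\xi)$, the sum $\sum_if_i(z^i+\eta^i)$ is square integrable in $\eta$. Its terms are independent, so each is square integrable. Thus $Ef_i(z_0+\eta^i)^2<\infty$ for some $z_0$. By the Cauchy–Schwarz inequality,
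$$E|f_i(z+\eta^i)|\le e^{|z-z_0|^2/(2\lambda)}\bigl(Ef_i(z_0+\eta^i)^2\bigr)^{1/2}.$$
So $\bar f_i(z)=Ef_i(z+\eta^i)$ is locally bounded. By Jensen's inequality, the cost is at least that of using $\bar f_1,\bar f_2,\bar f_3$ in $\mathsf T(m,k)$, and Theorem 4 applies. ∎

**Remark 1.** Theorem 4 does not contradict [1, Theorem 8]. The noiseless sensors violate the absolute continuity condition, and the policies of Proposition 1 violate [1, Assumption 2(e)].

Outside the LQG class, it is easy to see that Assumption 2(e) alone cannot be dropped from [1, Theorems 6 and 7]. Let $\tau$ and $b$ be independent and uniform on $[0,1]$ and $\{0,1\}$. Let three agents observe $\tau$, $\{\tau+b/2\}$ and $\{(1+b)\tau\}$, with cost $(u^1+u^2+u^3-b)^2$. The other hypotheses hold by compactness and continuity, and Lemma 1 gives $J^*=0$. Each observation is independent of $b$, so integrable policies cost at least $1/4$. This is Simons' phenomenon [9] stated for a team.

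## IV. Approximation of LQG Teams without a Static Reduction

We now give conditions under which there is no gap. The first lemma adapts the truncation and Lusin argument of [1]. It compares trajectories directly, so no change of measure is needed. Write $[x]_M=\max\{-M,\min\{x,M\}\}$.

**Lemma 4.** Suppose that $E|u^i|^2<\infty$ under $\underline\gamma$ for every agent that is not free. Then $\limsup_n\inf_{\mathbf\Gamma_n}J\le J(\underline\gamma)$.

*Proof.* Let $\underline{\tilde\gamma}$ be a policy whose non-free components are bounded by $M$. Let $\mathcal E$ be the event that $\tilde\gamma^i(y^i)\ne\gamma^i(y^i)$ for some $i$, where the $y^i$ are generated by $\underline\gamma$. Outside $\mathcal E$, the two trajectories agree by induction on $i$. Hence
$$J(\underline{\tilde\gamma})\le J(\underline\gamma)+K\,E\bigl[(|\omega|^2+M^2)1_{\mathcal E}\bigr], \tag{5}$$
where $K$ depends only on $C$ and $D$.

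First take $\tilde\gamma^i=[\gamma^i]_M$ for non-free agents and $\tilde\gamma^i=[\gamma^i]_{M'}$ for free ones. For non-free agents, $M^2\Pr(|u^i|>M)\to0$. So the error in (5) is arbitrarily small if we choose $M$ large and then $M'$ large. We may therefore assume that $\underline\gamma$ is bounded.

Next apply Theorem 1 to each $\gamma^i$ and the law of $y^i$, and use (5) again. We may therefore assume that $\underline\gamma$ is also continuous.

Finally, let $\gamma_n^i=q_n\circ\gamma^i\circ q_n$. These maps are uniformly bounded, and $\gamma^i_n(y_n)\to\gamma^i(y)$ whenever $y_n\to y$. By induction on $i$, the resulting actions converge for every $\omega$. Dominated convergence gives $J(\underline\gamma_n)\to J(\underline\gamma)$. ∎

### A. Dynamic Teams

**Assumption 1.**

(a) The space $\ker D$ has a basis, possibly empty, whose vectors have pairwise disjoint supports.

(b) Each basis vector with more than one nonzero entry is supported on terminal agents.

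This holds, for example, whenever the control weight is positive definite or diagonal. The proof below clips proportional actions at a common level, in the spirit of the two-variable result of [9].

**Theorem 5.** Under Assumption 1, quantized policies are asymptotically optimal.

*Proof.* Let $\underline\gamma$ have finite cost, and let $(\zeta_\alpha)$ be the basis. Write
$$\mathbf u=\sum_\alpha X_\alpha\zeta_\alpha+e,\qquad e\perp\ker D .$$
Since $De=D\mathbf u\in L^2$, we have $e\in L^2$.

For every $\zeta_\alpha$ with more than one nonzero entry, and every $i$ in its support, replace $\gamma^i$ by $\zeta^i_\alpha[\gamma^i/\zeta_\alpha^i]_M$. These agents are terminal, so no observation changes. Their new actions are $\zeta_\alpha^i[X_\alpha]_M+e^i_M$, where
$$e^i_M=\zeta^i_\alpha\bigl([X_\alpha+e^i/\zeta^i_\alpha]_M-[X_\alpha]_M\bigr).$$
For all other agents, put $e^i_M=e^i$.

The new action vector satisfies $D\mathbf u_M=De_M$. Also $|e^i_M|\le|e^i|$, and $e_M\to e$ pointwise. Hence the new costs converge to $J(\underline\gamma)$ as $M\to\infty$.

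A basis vector with a single nonzero entry corresponds to a free agent. Every non-free component of $\mathbf u_M$ is therefore in $L^2$, and Lemma 4 completes the proof. ∎

### B. Static Teams with Rational Data

The usual proof of Radner's theorem treats the agents one at a time, and needs each action to be integrable. For singular weights, we replace that step by an identity between finite differences.

**Lemma 5.** Let $h_1,\dots,h_N\in\mathbb Q^d$. Let $F_i:\mathbb R^d\to\mathbb R$ be Borel and invariant under translation by all real multiples of $h_i$. If $X=\sum_ih_iF_i$ is locally integrable, then $\operatorname{div}X=0$ in the sense of distributions.

*Proof.* After scaling, we may assume that $h_i\in\mathbb Z^d$. In multi-index notation, consider the system
$$\sum_{\ell=1}^dh_{i\ell}P_\ell=(x^{h_i}-1)S_i,\qquad i=1,\dots,N, \tag{6}$$
in the unknowns $P_\ell$ and $S_i$. Over $\hat{\mathcal A}$, it has the solution
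$$P_\ell=\log x_\ell,\qquad S_i=\sum_{n\ge0}\frac{(1-x^{h_i})^n}{n+1}.$$
By Theorem 3, this is an $\hat{\mathcal A}$-linear combination of solutions over $\mathcal A$. Replace each coefficient of the combination by its Taylor polynomial of degree one. We obtain a solution in Laurent polynomials for which $P_\ell$ agrees with $x_\ell-1$ to first order at $(1,\dots,1)$.

Fix $t>0$, and let the monomial $x^h$ act on functions by $F\mapsto F(\cdot+th)$. By (6), at every point
$$\sum_\ell P_\ell X_\ell=\sum_iS_i(x^{h_i}-1)F_i=0 .$$
As $t\to0$, we have $t^{-1}P_\ell X_\ell\to\partial_\ell X_\ell$ in the sense of distributions. The lemma follows. ∎

**Theorem 6.** In a static LQG team with rational matrices $A_i$, $C$ and $D$, some linear policy is optimal among all Borel policies, and quantized policies are asymptotically optimal.

*Proof.* Minimizing over linear policies is a least squares problem with rational coefficients, so it has a rational solution $\underline\gamma_0$. Write its residual $C\omega+D\mathbf u$ as $H\omega$. Put $h_i=H^{\mathsf T}D_i\in\mathbb Q^d$, where $D_i$ is the $i$th column of $D$. The normal equations state that $A_ih_i=0$.

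Let $\underline\gamma$ have finite cost, and set $F_i(\omega)=\gamma^i(A_i\omega)-\gamma^i_0(A_i\omega)$. Then $F_i$ is invariant along $h_i$. Both $DF$ and $X=H^{\mathsf T}DF=\sum_ih_iF_i$ are square integrable under the Gaussian law, and
$$J(\underline\gamma)=J(\underline\gamma_0)+E|DF|^2+2E\langle\omega,X(\omega)\rangle .$$

By Lemma 5, $\operatorname{div}X=0$. Test this identity against $\chi(\omega/n)e^{-|\omega|^2/2}$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin. Letting $n\to\infty$ gives $E\langle\omega,X\rangle=0$. Thus $\underline\gamma_0$ is optimal, and Lemma 4 applies to it. ∎

## V. Characterization of the Control Weights That Guarantee Asymptotic Optimality

Let $R$ be a positive semidefinite $n\times n$ matrix. Let $\mathcal L(R)$ be the class of two-stage LQG teams of the following form. Any finite number of first-stage agents observe linear functions of $\omega$ and choose $\mathbf u$. Then $n$ agents observe linear functions of $(\omega,\mathbf u)$ and choose scalars $v^1,\dots,v^n$. The cost is
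$$k|\mathbf u|^2+x^{\mathsf T}Rx,\qquad x=\mathbf v-L\omega-L'\mathbf u,$$
for some $k>0$ and matrices $L,L'$. The team $\mathsf T(m,k)$ belongs to $\mathcal L(R)$ when $R$ is the $3\times3$ all-ones matrix.

**Lemma 6.** Suppose that $\ker R$ has no basis with pairwise disjoint supports. Then there is a vector $\beta\in\mathbb R^n$, whose support $S$ has at least three elements, such that
$$\min\{\tilde x^{\mathsf T}R\tilde x:\ \tilde x_i=x_i\text{ for all }i\in S\}=\langle\beta,x\rangle^2\qquad\text{for all }x. \tag{7}$$
A minimizer can be chosen as a linear function of $(x_i)_{i\in S}$.

*Proof.* The range of $R$ is spanned by its nonzero vectors of minimal support. Indeed, from any nonzero vector in the range we can subtract a multiple of such a vector so that the support shrinks.

Suppose that all these vectors have at most two nonzero entries. Then $\ker R$ is defined by equations of the form $x_i=0$ or $x_i=\lambda x_j$ with $\lambda\ne0$. Join $i$ and $j$ whenever they appear in a common equation. On each connected component, the solution space has dimension at most one. This yields a basis with disjoint supports, contrary to the hypothesis.

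Hence the range contains a vector $\beta$ of minimal support $S$ with $|S|\ge3$. By minimality, every vector in the range that is supported in $S$ is a multiple of $\beta$.

The left side of (7) is a least squares problem. It has a linear minimizer, and its value is a positive semidefinite form on $\mathbb R^S$. The null space of this form is the projection of $\ker R$ to $\mathbb R^S$. The orthogonal complement of that projection consists of the vectors in the range of $R$ supported in $S$, so it is $\mathbb R\beta$. The form is therefore a positive multiple of $\langle\beta,x\rangle^2$, and rescaling $\beta$ gives (7). ∎

**Theorem 7.** Let $R$ be positive semidefinite.

(a) If $\ker R$ has a basis with pairwise disjoint supports, then quantized policies are asymptotically optimal for every team in $\mathcal L(R)$.

(b) Otherwise, for every $\varepsilon>0$, some team in $\mathcal L(R)$ has $J^*\le\varepsilon$ and $J^*_{\rm int}\ge1-\varepsilon$.

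*Proof.* For a team in $\mathcal L(R)$, we have $\ker D=\{0\}\times\ker R$, and the second-stage agents are terminal. Part (a) therefore follows from Theorem 5.

For (b), take $\beta$ and $S$ from Lemma 6, and relabel so that $1,2,3\in S$. Use the primitives, the first stage and the weight $k$ of the team $\mathsf T(m,k)$ that Theorem 4 provides for $\varepsilon$. Second-stage Agents $1,2,3$ observe $z^1,z^2,z^3$. The other agents in $S$ observe nothing, and the agents outside $S$ observe all the primitives. Let $x=\mathbf v-(w/\beta_1,0,\dots,0)$. By (7),
$$x^{\mathsf T}Rx\ge\Bigl(\sum_{i\in S}\beta_iv^i-w\Bigr)^2. \tag{8}$$

The agents who observe nothing contribute a constant to this sum, which can be absorbed into $\beta_1v^1$. Hence every integrable policy costs at least as much as some integrable policy for $\mathsf T(m,k)$. This gives $J^*_{\rm int}\ge1-\varepsilon$.

Conversely, take any policy for $\mathsf T(m,k)$. Let $v^i=f_i(z^i)/\beta_i$ for $i\le3$, and let the other agents in $S$ choose zero. The agents outside $S$ can compute $(x_i)_{i\in S}$ from the primitives, and so can play the minimizer in (7). Equality then holds in (8), which gives $J^*\le\varepsilon$. ∎

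**Remark 2.** Every subspace of $\mathbb R$ or $\mathbb R^2$ has a basis with disjoint supports. Within these classes, three second-stage agents are therefore the fewest that can produce a gap.

## VI. Conclusion

The asymptotic optimality of quantized policies established in [1] extends to every LQG team with a positive definite or diagonal control weight, but not to all LQG teams. With noiseless sensors and three agents sharing one terminal correction, the optimal cost can be close to zero while every quantized policy performs almost as badly as the zero policy. For the two-stage teams of Section V, the kernel of the weight decides exactly when a gap is possible.

Two questions remain open. We do not know whether a gap can occur when every observation has its own independent nondegenerate Gaussian noise, or whether rationality is needed in Theorem 6.
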